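# Energy Limits of Linear Compressive Image Sensors That Resolve Every Sparse Change

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies the energy that a linear analog front end needs to compress $n$ pixels into $m$ measurements, when any two images that differ on at most $k$ pixels and lie at distance $\varepsilon$ must remain distinguishable. Each analog transfer is charged its signal-to-noise ratio, the decoder is arbitrary, and energies are compared with the floor $E_0=n^2/(m\varepsilon^2)$. For sensors that may not saturate on any image, we obtain a cube-root law. A mixture of ordinary and column-binned permutation snapshots needs only $O(k^{1/3})E_0$ on sufficiently wide arrays, whereas restricted isometries need $\Omega(k)E_0$. The exponent $1/3$ is optimal among sensors with independent random modulations when $n/m\ge k^{1/3}$. It is optimal among all linear sensors when $n/m$ exceeds a very large threshold depending only on $k$. When mean-square rather than peak signal levels are charged, we prove that every linear sensor with $m\le n/2$ needs $\Omega(\log^2k)E_0$, whatever its topology, gains and internal feedback. This order is attained when $m$ and $n$ are powers of two, $n\le m^2$ and $m\ge Ck\log^4n$.

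**Index Terms**—Image sensor, compressive sensing, random permutations, random modulations, dynamic range, analog computation, energy lower bounds.

## I. INTRODUCTION

Compressive Sensing (CS) is brought into image sensors mainly to save power. Its theory, however, mostly counts measurements, and a measurement that mixes many pixels is expensive: its converter must cover the sum of all of them while still detecting a change in a few.

Benjilali, Guicquero, Jacques and Sicard [1] proposed a particularly light mixing circuit. In each snapshot, the pixels are multiplied by random signs, each row is randomly permuted, and the columns are summed. Their goal was to reconcile a stable embedding with low power, and they observed that a single snapshot confuses certain sparse images. This raises the question addressed here: *how much energy does any linear sensor need in order to avoid all such confusions, and which architectures reach that limit?*

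### A. Mathematical Concepts

A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the canonical vectors and $A_i$ for the $i$th row of $A$. Unless stated otherwise, $2\le k\le n$.

*Definition 1:* For $A\in\mathbb R^{m\times n}$,
$$\sigma_k(A)=\min\{\|Az\| : \|z\|=1,\ z\text{ is }k\text{-sparse}\}.$$

The Restricted Isometry Property (RIP) [2] also requires $\|Az\|\le\tau\sigma_k(A)\|z\|$ on these vectors, with $\tau$ a constant. Only the lower bound is necessary for telling images apart, and we will see that the upper bound is costly.

### B. Energy of Analog Processing

Driving a capacitor $C$ over a swing $V$ takes energy of order $CV^2$, and the thermal noise has variance $k_BT/C$. The energy of a noise-limited transfer is therefore proportional to its signal-to-noise ratio (SNR) [3], [4]. We take the sum of these ratios as the cost of a sensor. The *peak energy* sizes each transfer for its largest possible signal, so that nothing saturates. The *mean energy* charges only its mean-square signal.

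### C. Related Prior Works

The SNR loss of a factor $n/m$ in CS is known as noise folding [5], and its interplay with dynamic range is examined in [6]. Energy bounds for CS decoders appear in [7]. We are not aware of earlier tight energy bounds for the analog encoder.

Chandar [8] and Nelson and Nguyen [9] showed that RIP matrices cannot be very sparse. Their arguments use the upper isometry bound. Berinde *et al.* [10] showed that expanders preserve $\ell_1$ norms of sparse vectors, and we reuse their method of counting collisions. Guruswami, Manohar and Mosheiff [11] found tree-shaped vectors close to the kernel of sparse random matrices. The test vectors of Section IV are related to theirs.

Ailon [13], [14] proved $n\log n$ gate bounds for well-conditioned Fourier circuits and asked about extensions to dimension reduction. Fandina, Høgsgaard and Larsen [15] proved $m\log m$ gate bounds for suitably scaled embeddings with bounded coefficients. Without such restrictions, Fourier circuits of size $o(n\log n)$ have been announced [16]. Our bounds concern energy, and restrict neither the coefficients nor the conditioning.

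### D. Contributions

Let $E_0=n^2/(m\varepsilon^2)$. In the model of Section II, this work provides:

1. **A non-saturating scheme** with peak energy $O(k^{1/3})E_0$ on sufficiently wide arrays. On arrays of width proportional to $k$, it has peak energy $O(k^{1/3}\log n)E_0$ with $m=O(k\log n)$ (Section III).
2. **Lower bounds of order $k^{1/3}E_0$** for sensors with independent random modulations when $n/m\ge k^{1/3}$, and for all linear sensors when $n/m\ge R_0(k)$. Our threshold $R_0(k)$ is doubly exponential (Section IV).
3. **The optimal mean energy**, of order $E_0\log^2k$. The lower bound holds for every linear sensor with $m\le n/2$. The matching construction covers powers of two with $n\le m^2$ and $m\ge Ck\log^4n$ (Section V).

## II. SENSOR MODEL

### A. Mathematical Model

A *sensor* is a finite directed multigraph. It has $n$ designated sources, with no incoming edges, which hold the image $u\in[-1,1]^n$. It has $m$ designated sinks, each with some incoming edge and no outgoing edge, which hold the measurements $y$.

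An edge $e$ runs from $e^-$ to $e^+$ and has a gain $\lambda_e\in\mathbb R$ and a noise level $\nu_e>0$. Every node $v$ other than a source holds
$$x_v=\sum_{e^+=v}(\lambda_ex_{e^-}+\nu_eg_e),$$
where the $g_e$ are independent standard Gaussians. Cycles are allowed, provided that $I-T$ is invertible, where $T_{v'v}$ is the total gain of the edges from $v$ to $v'$. Circuits operated over several clock cycles are unrolled in time.

Let $G=(I-T)^{-1}$. Let $a_v\in\mathbb R^n$ be row $v$ of $G$ restricted to the sources, and let $b_v\in\mathbb R^m$ be column $v$ restricted to the sinks. The noiseless value of node $v$ is $\langle a_v,u\rangle$. Since $G=I+TG=I+GT$,
$$a_v=\sum_{e^+=v}\lambda_ea_{e^-}\quad(v\text{ not a source}),\qquad b_v=\sum_{e^-=v}\lambda_eb_{e^+}\quad(v\text{ not a sink}).\tag{1}$$

The output $y$ is Gaussian, with mean $\Phi u$ and covariance
$$K=\sum_e\nu_e^2\,b_{e^+}b_{e^+}^\top\succ0.$$
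At source $j$ we have $a_j=\mathbf e_j$ and $b_j=\Phi\mathbf e_j$. At sink $i$ we have $a_i=\Phi^\top\mathbf e_i$ and $b_i=\mathbf e_i$. Setting $\Psi=K^{-1/2}\Phi$ and $\beta_v=K^{-1/2}b_v$ gives
$$\sum_e\nu_e^2\|\beta_{e^+}\|^2=m.\tag{2}$$

*Definition 2:* A sensor is *$(k,\varepsilon)$-resolving* if $\sigma_k(\Psi)\ge1/\varepsilon$.

The best test between two equally likely images $u,u'$ errs with probability $\mathbb P(g>\|\Psi(u-u')\|/2)$. For $\varepsilon\le2$, Definition 2 thus says exactly that any two images differing on at most $k$ pixels, at distance at least $\varepsilon$, can be told apart with error at most $\mathbb P(g>1/2)\simeq0.31$. Other error levels only rescale $\varepsilon$.

*Definition 3:* The peak and mean energies are
$$E_{\rm pk}=\sum_e\frac{\lambda_e^2\|a_{e^-}\|_1^2}{\nu_e^2},\qquad E_{\rm av}=\sum_e\frac{\lambda_e^2\|a_{e^-}\|^2}{\nu_e^2}.$$

Here $\|a_v\|_1$ is the largest signal at $v$ over all images. Likewise, $\|a_v\|^2$ is its largest mean square when each pixel is first multiplied by an independent random sign.

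### B. First Consequences

*Lemma 1:* Every $(1,\varepsilon)$-resolving sensor has $E_{\rm pk}\ge E_{\rm av}\ge E_0$. One snapshot of [1] attains equality.

*Proof:* By (1), (2) and Cauchy–Schwarz,
$$\frac n\varepsilon\le\sum_j\|\Psi\mathbf e_j\|\le\sum_{e^-\text{ a source}}|\lambda_e|\,\|\beta_{e^+}\|\le\sqrt{mE_{\rm av}}.$$
One snapshot has $n$ edges of gain $\pm1$, with $n/m$ of them entering each sink. Taking $\nu_e^2=m\varepsilon^2/n$ gives $K=\varepsilon^2I$ and $E_{\rm pk}=E_0$. ∎

For the peak energy, the circuit can be eliminated. Define the scale-invariant *overhead*
$$\kappa_k(A)=\frac{m\sum_i\|A_i\|_1^2}{n^2\,\sigma_k(A)^2}.\tag{3}$$

*Lemma 2:* The infimum of $E_{\rm pk}/E_0$ over $(k,\varepsilon)$-resolving sensors equals the infimum of $\kappa_k(A)$ over nonzero $A\in\mathbb R^{m\times n}$.

*Proof:* Given a sensor, let $\bar\nu_i^2=\sum_{e^+=i}\nu_e^2$ for each sink $i$, and let $A_i=\Phi_i/\bar\nu_i$. Since $K\succeq\operatorname{diag}(\bar\nu_i^2)$, we have $\sigma_k(A)\ge1/\varepsilon$. By (1) and Cauchy–Schwarz, $\|A_i\|_1^2$ is at most the peak energy of the edges entering $i$. Hence $E_{\rm pk}\ge\kappa_k(A)E_0$.

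Conversely, scale $A$ so that $\sigma_k(A)=1/\varepsilon$. For each $A_{ij}\ne0$, join source $j$ to sink $i$ with gain $A_{ij}$ and noise variance $|A_{ij}|/\|A_i\|_1$. A zero row receives one edge of gain zero and variance one. Then $K=I$ and $E_{\rm pk}=\sum_i\|A_i\|_1^2$. ∎

In particular, $\kappa_k\ge1$. The next bound adapts the argument of [8].

*Lemma 3:* If $\sigma_k(A)>0$, $\|Az\|\le\tau\sigma_k(A)\|z\|$ for all $k$-sparse $z$, and $n/m\ge2\tau^2$, then $\kappa_k(A)\ge k/(4\tau^2)$.

*Proof:* Normalize $\sigma_k(A)=1$. The $k$ largest entries of any row have Euclidean norm at most $\tau$, so its other entries have magnitude at most $\tau/\sqrt k$. Therefore
$$n\le\|A\|_F^2\le m\tau^2+\frac{\tau}{\sqrt k}\sum_{i,j}|A_{ij}|\le\frac n2+\tau n\sqrt{\kappa_k(A)/k}.\qquad∎$$

## III. PROPOSED NON-SATURATING SCHEME

### A. Architecture

Consider an array of $n_r$ rows and $n_c$ columns, and let $p$ divide $n_c$. In a *$p$-binned snapshot*, each pixel receives a sign, each row undergoes an independent uniform permutation, and the column sums are added in groups of $p$. This produces $n_c/p$ signed sums of $pn_r$ pixels each. The case $p=1$ is the snapshot of [1].

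Let $Y_{s,p}$ be the matrix of $s$ independent $p$-binned snapshots. Assume $n_c\ge174k$, and set
$$\eta=\frac{n_c}{64k},\qquad\gamma=\left\lceil\frac{3\ln n}{\ln\eta}\right\rceil,$$
so that $\ln\eta\ge1$. The proposed sensing matrix is
$$A=\begin{pmatrix}Y_{8\gamma,\,1}/n_r\\ Y_{8\gamma p,\,p}/(pn_r)\end{pmatrix}.\tag{4}$$

It has $m=16\gamma n_c$ rows, all of unit $\ell_1$ norm, so all conversions have the same range and noise. The few ordinary snapshots detect changes that are spread over many pixels. The many binned snapshots detect changes that are concentrated on a few.

*Theorem 1:* If $p^3\ge k$, then with probability at least $1-2/n$ over the permutations, and for every choice of signs,
$$\kappa_k(A)\le37\gamma p.$$

When $n_c$ is a power of two, we may take $p<2k^{1/3}$. If moreover $n_c\ge\max\{n_r,(64k)^2\}$, then $\gamma\le12$ and
$$\kappa_k(A)\le888\,k^{1/3},\qquad n/m\ge n_r/192.\tag{5}$$
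If instead $n_c=O(k)$, then $m=O(k\log n)$ and $\kappa_k(A)=O(k^{1/3}\log n)$.

### B. Collision Analysis

*Lemma 4:* With probability at least $1-1/n$, every $k$-sparse $z$ and every choice of signs satisfy
$$\|Y_{s,p}z\|_1\ge\Big(s-2\gamma-\frac{sp}{16}\Big)\|z\|_1,\tag{6}$$
$$\|Y_{s,p}z\|^2\ge s\|z\|^2-3\gamma\|z\|_\infty\|z\|_1-\frac{3sp}{32k}\|z\|_1^2.\tag{7}$$

*Proof:* Fix $t,h\le k$ and an ordered list of distinct pixels $j_1,\dots,j_h$. In each measurement, call the earliest listed pixel the *leader* and the other listed pixels *followers*. Let $C(t,h)$ count, over all snapshots, the followers whose leader has index at most $t$.

Reveal the permuted positions of the listed pixels in order, one snapshot at a time. Each position is uniform among at least $n_c-k\ge n_c/2$ possibilities, and at most $tp$ of them increase $C(t,h)$. Thus
$$\mathbb E\,\eta^{C(t,h)}\le\exp\Big(\eta\,\frac{2tp}{n_c}\,sh\Big)=\exp\Big(\frac{spth}{32k}\Big).$$
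By Markov's inequality,
$$C(t,h)\le h\Big(\gamma+\frac{spt}{32k}\Big)\tag{8}$$
except with probability $\eta^{-\gamma h}\le n^{-3h}$. A union bound gives (8) for all lists and all $t$, except with probability $k\sum_{h\ge1}n^{-2h}\le1/n$.

Now list $k$ pixels containing the support of $z$, by decreasing magnitude. Put $\delta_h=|z_{j_h}|-|z_{j_{h+1}}|$ for $h<k$ and $\delta_k=|z_{j_k}|$. Then $\sum_h\delta_h=\|z\|_\infty$ and $\sum_hh\delta_h=\|z\|_1$.

In measurement $i$, let $l_i$ be the magnitude of the leader and $f_i$ the total magnitude of the followers. Applying (8) to the prefixes of the list,
$$\sum_if_i=\sum_h\delta_hC(k,h)\le\Big(\gamma+\frac{sp}{32}\Big)\|z\|_1,$$
$$\sum_il_if_i=\sum_{t,h}\delta_t\delta_hC(t,h)\le\gamma\|z\|_\infty\|z\|_1+\frac{sp}{32k}\|z\|_1^2.$$

Measurement $i$ has magnitude at least $l_i-f_i$, and $\sum_i(l_i+f_i)=s\|z\|_1$. This gives (6). Its square is at least $l_i^2-2l_if_i$, and $\sum_i(l_i^2+l_if_i)\ge s\|z\|^2$. This gives (7). ∎

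*Proof of Theorem 1:* Apply Lemma 4 to both blocks of (4). By (6), $\|Y_{8\gamma,1}z\|_1\ge\frac{11}2\gamma\|z\|_1$. This vector has at most $8\gamma k$ nonzero entries, so
$$\|Y_{8\gamma,1}z\|^2\ge\frac{15\gamma}{4k}\|z\|_1^2.$$
Using (7) for the second block, and then minimizing over the value of $\|z\|_1$,
$$\begin{aligned}(pn_r)^2\|Az\|^2&\ge\gamma\Big(8p\|z\|^2-3\|z\|\,\|z\|_1+\frac{3p^2}{k}\|z\|_1^2\Big)\\&\ge\gamma\Big(8p-\frac{3k}{4p^2}\Big)\|z\|^2\ge7\gamma p\|z\|^2.\end{aligned}$$
Since $m/n=16\gamma/n_r$, (3) gives $\kappa_k(A)\le256\gamma p/7$. ∎

## IV. LOWER BOUNDS ON THE PEAK ENERGY

Both bounds construct a nearly invisible change: one pixel is altered, and many small alterations cancel its effect.

### A. Randomly Modulated Sensors

*Theorem 2:* Let $M\ne0$ be any nonnegative $m\times n$ matrix, and let $A_{ij}=\xi_{ij}M_{ij}$ with independent uniform signs $\xi_{ij}$. Then
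$$\mathbb E\,\frac1{\kappa_k(A)}\le\frac{16}{k^{1/3}}+\frac{48m}{n}.$$
In particular, if $n/m\ge k^{1/3}$, then $\mathbb P(\kappa_k(A)\le ck^{1/3})\le64c$ for every $c>0$.

By conditioning, this covers any wiring and gains chosen independently of the signs, including (4).

*Proof:* Scale $M$ so that $\sum_i\|M_i\|_1^2=n^2/m$. Then $1/\kappa_k=\sigma_k^2$ and $\sum_{i,j}M_{ij}\le n$. The set $J$ of columns with $\ell_1$ norm at most $2$ therefore has at least $n/2$ elements.

Let $d_i=\sum_{l\in J}M_{il}^2$ and $\rho=\delta n/m$, with $\delta>0$ to be chosen. For $j\in J$, define
$$c_i=\frac{A_{ij}}{d_i+\rho},\qquad w=\sum_{l\in J\setminus\{j\}}\Big(\sum_iA_{il}c_i\Big)\mathbf e_l.$$
Then
$$(A(\mathbf e_j-w))_i=(\rho+M_{ij}^2)c_i-\sum_{l\in J\setminus\{j\}}\sum_{i'\ne i}A_{il}A_{i'l}c_{i'}.$$
Given column $j$, the terms of the double sum are centered and uncorrelated. Columns in $J$ have squared norm at most $4$, and $M_{ij}^4\le4d_i$. Hence
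$$V_j:=\mathbb E\|A(\mathbf e_j-w)\|^2\le\sum_i(2\rho^2+12d_i)\frac{M_{ij}^2}{(d_i+\rho)^2}.$$
Summing over $j\in J$ gives at most $m(\rho/2+12)$. The average of $V_j$ over $J$ is thus at most $\delta+24m/n$.

Also,
$$\|w\|_1\le\omega_j:=\frac1\rho\sum_iM_{ij}\|M_i\|_1,$$
and the average of $\omega_j$ over $J$ is at most $2/\delta$. Some $j\in J$ therefore has both $V_j\le2\delta+48m/n$ and $\omega_j\le4/\delta$.

Replace $w$ by an empirical average $\hat w$ of $k-1$ samples (Appendix). The vector $\mathbf e_j-\hat w$ is $k$-sparse, and its $j$th entry is $1$. Consequently,
$$\mathbb E\,\sigma_k(A)^2\le V_j+\frac{4\omega_j^2}{k-1}\le2\delta+\frac{48m}n+\frac{128}{\delta^2k}.$$
Taking $\delta^3=128/k$ completes the proof. ∎

The same computation shows the benefit of binning. For $s$ ordinary snapshots, the nonzero $M_{ij}$ equal $1/s$, and the columns have squared norm $1/s$. Taking $\rho=0$ gives $V_j\le2/n_r$ and $\|w\|_1\le s$, so $\mathbb E[1/\kappa_k]\le2/n_r+2s/k$. A single pixel gives $1/\kappa_k\le1/s$. For every $s$, the unmodified scheme of [1] thus has
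$$\mathbb E[1/\kappa_k]\le2/n_r+\sqrt{2/k}.$$

### B. Arbitrary Sensors

Without random signs, the side effects of the cancelling pixels may add coherently. At high compression this can always be avoided.

*Theorem 3:* There is $R_0(k)\le\exp\exp(O(k\log k))$ such that every nonzero $A\in\mathbb R^{m\times n}$ with $n/m\ge R_0(k)$ satisfies
$$\kappa_k(A)\ge k^{1/3}/81.$$

Combine this with Lemma 2 and (5). For each $R\ge R_0(k)$, the infimum of $E_{\rm pk}/E_0$, over all sizes with $n/m\ge R$ and all $(k,\varepsilon)$-resolving sensors, lies between $k^{1/3}/81$ and $888\,k^{1/3}$.

The proof uses a sunflower lemma in the spirit of Füredi [17]. We need the cores of the sunflowers to partition one column.

*Lemma 5:* For all integers $q,r\ge1$ there is $R_1$ with the following property. Let $R\ge R_1$, and let $B$ be an integer matrix with at most $2m$ rows and at least $Rm/4$ columns. Suppose that each column has $\ell_1$ norm at most $q$ and each row has at most $qR$ nonzero entries. Then the support of some column $j$ can be partitioned into blocks so that:

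1. for each block $U$, there are $r$ further columns that agree with column $j$ on $U$;
2. these columns have distinct indices, and their *petals*, meaning their supports outside their own block, are pairwise disjoint.

*Proof:* A zero column satisfies the claim, so assume there is none. Set $\Delta_1=1$ and
$$\Theta_t=(q^2\Delta_t+1)^{2q}(2q+1)^q,\qquad\Delta_{t+1}=17q^3r\,\Theta_t,\qquad R_1=\Delta_{q+1}.$$
Let the graph $\mathcal G_t$ join two rows if at least $R/\Delta_t$ columns are nonzero in both. These graphs increase with $t$, and $\mathcal G_t$ has maximum degree at most $q^2\Delta_t$.

The subgraph of $\mathcal G_t$ induced on the support of a column has between $1$ and $q$ components. For some $t\le q$, its components are therefore the same at levels $t$ and $t+1$. Fix a $t$ for which this holds on a set $J$ of at least $Rm/(4q)$ columns. These components will be the blocks.

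The *type* of a block is its set of rows together with the entries of the column on that set. A connected set of at most $q$ vertices is traced by a walk of at most $2q$ steps, so there are at most $2m\Theta_t$ types. Call a type rare if it occurs in fewer than $R/(8q\Theta_t)$ columns of $J$. Rare types involve fewer than $Rm/(4q)$ columns. Hence some $j\in J$ has no block of rare type.

Let $U$ be a block of $j$. Its *candidates* are the columns of $J$ that have a block of the same type. If a row $i'\notin U$ lies in the support of a candidate, then $i'$ has no $\mathcal G_{t+1}$-neighbor in $U$. Each row outside $U$ therefore meets fewer than $R/\Delta_{t+1}$ candidates.

Choose candidates greedily, requiring each new petal to avoid the supports of $j$ and of all earlier choices. At any step, at most $qr$ columns and $q^2r$ rows have been used. The number of excluded candidates is at most
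$$qr+\frac{q^2rR}{\Delta_{t+1}}\le\frac{2q^2rR}{\Delta_{t+1}}<\frac R{8q\Theta_t},$$
so the choice can always be made. ∎

*Proof of Theorem 3:* Put $R=n/m$ and $\Lambda^2=k^{1/3}/81$. Suppose that $\kappa_k(A)\le\Lambda^2$, so that $\Lambda\ge1$. Normalize $\sigma_k(A)=1$, which gives $\sum_i\|A_i\|_1^2\le m(\Lambda R)^2$.

Replace row $i$ by $t_i=\lceil\|A_i\|_1^2/(\Lambda R)^2\rceil$ copies divided by $\sqrt{t_i}$. This preserves both $\|Az\|$ and $\sum_i\|A_i\|_1^2$. There are now at most $2m$ rows, each of $\ell_1$ norm at most $\Lambda R$, and $\sum_{i,j}|A_{ij}|\le\sqrt2\Lambda n$. Keep only the columns of $\ell_1$ norm at most $2\Lambda$. At least $n/4$ of them remain.

Round the entries toward zero to multiples of $\theta=2^{-18}\Lambda^{-5}$, obtaining $\theta B$. Each column moves by at most $\sqrt{2\Lambda\theta}$ in Euclidean norm. The matrix $B$ meets the hypotheses of Lemma 5 with
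$$q=\lceil2\Lambda/\theta\rceil,\qquad r=\lceil2^{12}\Lambda^4\rceil.$$
Both are $O(k)$, so $R_0(k)=R_1$ has the stated size.

Select the blocks on which column $j$ of $\theta B$ has an entry of magnitude at least $1/(32\Lambda)$. There are at most $64\Lambda^2$ of them. Let $z$ equal $1$ at $j$, equal $-1/r$ at the columns attached to the selected blocks, and vanish elsewhere. Then $\|z\|\ge1$ and $\|z\|_1\le65\Lambda^2$. The support of $z$ has size at most
$$1+64\Lambda^2r\le2^{19}\Lambda^6<k.$$

The selected blocks cancel exactly in $\theta Bz$. Three contributions to $Az$ remain:

- the unselected blocks, with squared norm at most $2\Lambda/(32\Lambda)=1/16$;
- the disjoint petals, with squared norm at most $64\Lambda^2r(2\Lambda/r)^2\le1/16$;
- the rounding errors, with norm at most $65\Lambda^2\sqrt{2\Lambda\theta}\le1/4$.

Thus $\|Az\|\le3/4$, contradicting $\sigma_k(A)=1$. ∎

## V. OPTIMAL MEAN ENERGY

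For the mean energy, intermediate mixing stages are useful, and a lower bound must account for the whole circuit.

*Theorem 4:* Let $m\le n$ and $L=\lfloor\log_4(2k)\rfloor$. Every $(k,\varepsilon)$-resolving sensor satisfies
$$E_{\rm av}\ge\frac{L^2}{324}\Big(1-\frac mn\Big)^2E_0.$$

We attach to each node a sum of $L$ least-squares decoders, built on growing sets of nearby pixels. A conservation identity forces these sums to vary across the circuit by a total of at least $L(n-m)$. Orthogonality between scales shows that the average variation across an edge does not grow with $L$.

### A. Local Decoders

For a set $S$ of at most $k$ pixels, let $\Psi_S$ be the corresponding column submatrix and $R_S$ the restriction to $S$. Define
$$D(S)=\Psi_S(\Psi_S^\top\Psi_S)^{-1}R_S,\qquad P(S)=\Psi D(S)^\top,$$
with $D(\emptyset)=0$. Then $P(S)$ is the orthogonal projector onto the range of $\Psi_S$, and $\|D(S)\|_{\rm op}\le\varepsilon$. Moreover,
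$$\langle\Psi\mathbf e_j,D(S)a\rangle=\langle\mathbf e_j,a\rangle\quad(j\in S),\qquad P(S)D(S')=D(S)\quad(S\subseteq S').\tag{9}$$

Call a map $F$ from these sets to the unit ball of $\mathbb R^m$ *consistent* if $F(S)=P(S)F(S')$ whenever $S\subseteq S'$. Along an increasing chain of sets, the increments of a consistent map are orthogonal, and
$$\|F(S')-F(S)\|^2=\|F(S')\|^2-\|F(S)\|^2.\tag{10}$$

### B. Random Neighborhoods

Node degrees are unbounded, so neighborhoods must be sampled. Give the edges arbitrary weights $w_e\ge0$, and let $W_v$ be the total weight of the edge ends at $v$. A *random neighbor* of $v$ is obtained by choosing one of these ends with probability proportional to its weight and crossing that edge. If $W_v=0$, it is $v$ itself.

Build an infinite tree whose root is labeled $v$. Each vertex has children $1,2,\dots$, labeled by independent random neighbors of its own label. Each vertex also carries independent integers $N_r$, $r\ge0$, with $N_r$ uniform on $\{2^r,\dots,2^{r+1}-1\}$.

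Let $I(v)=\{j\}$ if $v$ is source $j$, and $I(v)=\emptyset$ otherwise. Define $S_t=\emptyset$ for $t\le0$ and, recursively,
$$S_t=I(v)\cup\bigcup_{r\ge0}\ \bigcup_{i\le N_r}S^{(i)}_{t-1-r}\qquad(t\ge1),\tag{11}$$
where $S^{(i)}$ is the sequence of child $i$. These sets increase with $t$. By induction,
$$|S_t|\le1+\sum_{r=0}^{t-2}2^{r+1}4^{t-2-r}\le4^{t-1},$$
even if $N_r=2^{r+1}$ is allowed. Any union of two such sets with $t\le L$ has at most $k$ elements.

For independent sequences $S,S'$ rooted at $v,v'$, put
$$\partial F(v,v')=\mathbb E\Big\|\sum_{t=1}^L\big(F(S_t\cup S'_t)-F(S_t)\big)\Big\|.$$

*Lemma 6:* For every consistent $F$ and every node $v$, the mean of $\partial F(v,v')$ over a random neighbor $v'$ is at most $9/2$.

*Proof:* The sum inside the norm equals $\sum_{r\ge-1}Z_r$, where
$$Z_r=\sum_{t=1}^L\big(F(S_t\cup S'_{t-1-r})-F(S_t\cup S'_{t-2-r})\big).$$
For fixed $r$, these are disjoint increments along one increasing chain. By orthogonality and (10),
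$$\|Z_r\|^2=\sum_{t=1}^L\big(\|F(S_t\cup S'_{t-1-r})\|^2-\|F(S_t\cup S'_{t-2-r})\|^2\big)\le1.\tag{12}$$

Now let $r\ge0$. Write $S_t(N)$ for the set (11) when the integers at the root are fixed to $N$, and let $\phi_t(N)=\mathbb E\|F(S_t(N))\|^2$. This function is nondecreasing in each coordinate of $N$.

Say that child $i$ has *delay* $r$ if $r$ is the least index with $i\le N_r$. Its contribution to (11) is then $S^{(i)}_{t-1-r}$. Since $v'$ is a random neighbor, $S'$ is an independent copy of a child sequence. Adjoining $S'_{t-1-r}$ therefore has the same law as adding one child of delay $r$, that is, as adding $1$ to $N_r,N_{r+1},\dots$. Hence
$$\mathbb E\|Z_r\|^2=\sum_{t=1}^L\mathbb E\big[\phi_t(N+\mathbf 1_{\ge r})-\phi_t(N+\mathbf 1_{\ge r+1})\big].$$

The two arguments differ only in coordinate $r$, so the average over the $2^r$ values of $N_r$ telescopes. With $N^-=(2^i)_{i\ge0}$ and $N^+=(2^{i+1})_{i\ge0}$, monotonicity gives
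$$\mathbb E\|Z_r\|^2\le2^{-r}\sum_{t=1}^L\big(\phi_t(N^+)-\phi_t(N^-)\big).$$
By (11), $S_t(N^+)\subseteq S_{t+1}(N^-)$. The last sum is thus at most $\phi_L(N^+)\le1$. Using (12) for $r=-1$, the required mean is at most $1+\sum_{r\ge0}2^{-r/2}<9/2$. ∎

### C. Proof of Theorem 4

Let $Q$ be the orthogonal projector onto $\ker\Phi$, and let $\alpha_v=Qa_v$. These vectors obey the first relation in (1), and they vanish at the sinks. Choose the weights
$$w_e=|\lambda_e|\,\|\alpha_{e^-}\|\,\|\beta_{e^+}\|.$$
By (2) and Cauchy–Schwarz,
$$\sum_ew_e\le\sqrt{mE_{\rm av}}.\tag{13}$$

Let $D_v=\mathbb E\sum_{t=1}^LD(S_t)$ for the tree rooted at $v$. We pair the two relations in (1), as in the adjoint network method [19]. The sum $\sum_e\lambda_e\langle\beta_{e^+},D_{e^-}\alpha_{e^-}\rangle$ equals the sum of $\langle\beta_v,D_v\alpha_v\rangle$ over all nodes except the sinks. With $D_{e^+}$ in place of $D_{e^-}$, it equals the same sum over all nodes except the sources. Subtracting,
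$$\begin{aligned}\sum_e\lambda_e\langle\beta_{e^+},(D_{e^-}-D_{e^+})\alpha_{e^-}\rangle&=\sum_{j=1}^n\langle\Psi\mathbf e_j,D_jQ\mathbf e_j\rangle\\&=L\operatorname{tr}Q\ \ge\ L(n-m).\end{aligned}\tag{14}$$
The second equality follows from (9), because a tree rooted at source $j$ has $j\in S_t$ for all $t\ge1$.

Edges of weight zero contribute nothing to (14). For any other edge $e$, from $v$ to $v'$, let $D_e=\mathbb E\sum_{t=1}^LD(S_t\cup S'_t)$, with independent trees rooted at $v$ and $v'$. The maps
$$F_v(S)=\frac{D(S)\alpha_v}{\varepsilon\|\alpha_v\|},\qquad H_{v'}(S)=\frac{P(S)\beta_{v'}}{\|\beta_{v'}\|}$$
are consistent. The first gives
$$|\lambda_e\langle\beta_{v'},(D_v-D_e)\alpha_v\rangle|\le\varepsilon w_e\,\partial F_v(v,v').$$

For the other half of the edge, consider
$$z=\sum_{t=1}^L\big(D(S_t\cup S'_t)-D(S'_t)\big)^\top\beta_{v'}.$$
It is supported on $S_L\cup S'_L$, so $\|z\|\le\varepsilon\|\Psi z\|$. Since $\Psi D(S)^\top=P(S)$, we obtain
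$$|\lambda_e\langle\beta_{v'},(D_e-D_{v'})\alpha_v\rangle|\le\varepsilon w_e\,\partial H_{v'}(v',v).$$

Group the first bounds by tail and the second bounds by head. By Lemma 6, the left side of (14) is at most
$$2\cdot\tfrac92\,\varepsilon\sum_vW_v=18\,\varepsilon\sum_ew_e.$$
Together with (13), this yields $L(n-m)\le18\varepsilon\sqrt{mE_{\rm av}}$. ∎

### D. Matching Architecture

*Theorem 5:* There is an absolute constant $C$ such that the following holds. Let $m,n$ be powers of two with $2m\le n\le m^2$. If $m\ge64k^2$ or $m\ge Ck\log^4n$, then some $(k,\varepsilon)$-resolving sensor has $E_{\rm av}\le CE_0\log^2k$.

The first construction places add/subtract butterflies in front of a single permutation snapshot. Its matrix combines the polynomial designs of DeVore [20] with the Hadamard blocks of Fickus, Mixon and Tremain [21].

*Proof:* Suppose first that $m\ge64k^2$. Choose $\ell$ with $4k\le2^\ell<8k$, and put $q=m/2^\ell$. Then $2^\ell\le q$ and $n/m\le q^2$.

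Arrange the image in $n/m$ rows of $m$ pixels, labeled by distinct pairs $(c_1,c_2)\in\mathbb F_q^2$. Split each row into $q$ groups of $2^\ell$ pixels, labeled by $c_0\in\mathbb F_q$. Apply an orthonormal Hadamard transform to each group, using $\ell$ butterfly layers, and index its outputs by a fixed set $X\subseteq\mathbb F_q$. Send output $x$ to the sink
$$(x,\ c_0+c_1x+c_2x^2)\in X\times\mathbb F_q.$$
For each image row, this routing is a permutation.

The columns of $\Phi$ have unit norm and are orthogonal within a group. Two different groups share at most two sinks, so the other inner products have magnitude at most $2^{1-\ell}$. Gershgorin's theorem gives $\sigma_k(\Phi)^2\ge1/2$.

Give every edge the same noise level $\nu$. Each butterfly layer has $2n$ edges of gain $\pm1/\sqrt2$, and there are $n$ final edges of unit gain. Hence
$$K=\frac nm(2\ell+1)\nu^2I,\qquad E_{\rm av}=\frac{n(\ell+1)}{\nu^2}.$$
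Choose $\nu$ so that $K=\varepsilon^2I/2$. The sensor is then $(k,\varepsilon)$-resolving, with $E_{\rm av}=2(\ell+1)(2\ell+1)E_0$.

Suppose now that $Ck\log^4n\le m<64k^2$. Then $\ell=\log_2n=O(\log k)$. Apply the full Hadamard transform, and connect the $m$ outputs specified in the Appendix to the sinks. We have $\sigma_k(\Phi)^2\ge m/(4n)$, $K=(2\ell+1)\nu^2I$ and $E_{\rm av}\le n(\ell+1)/\nu^2$. Choosing $K=m\varepsilon^2I/(4n)$ gives a resolving sensor with $E_{\rm av}\le4(\ell+1)(2\ell+1)E_0$. ∎

## VI. DISCUSSION AND CONCLUSION

The results have three consequences for sensor design.

1. **The RIP is an expensive design target.** With identical non-saturating converters, each factor of four in energy corresponds to one bit of resolution. Up to additive constants, restricted isometries need at least $\frac12\log_2k$ bits more than single-pixel detection. At high compression on wide arrays, the optimum is $\frac16\log_2k$. The permutation scheme of [1] reaches it once binned snapshots are added.
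2. **Headroom dominates the cost.** In the regimes where our bounds match, excluding saturation raises the overhead from $\log^2k$ to $k^{1/3}$.
3. **The lower bounds extend to usual image models.** A change of $k$ pixels affects at most $4k$ finite differences and $O(k\log n)$ Haar coefficients. A sensor that resolves all such gradient-sparse or wavelet-sparse changes is therefore subject to the same bounds.

These are scaling laws. The constants are not optimized and do not rank designs at VGA resolution. The model also leaves out photon noise, static power, digital logic and nonlinear analog processing.

One range remains open. For arbitrary, deliberately chosen signs and compression ratios polynomial in $k$, our lower bound on the peak overhead is only of order $\log^2k$. The expander constructions of [12] suggest that bounded ratios behave differently from large ones. We do not know whether Theorem 3 holds with a polynomial threshold $R_0(k)$.

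## APPENDIX

*Maurey's empirical method* [18]: Let $w\ne0$ be supported on columns of $A$ of norm at most $\tau$. Let $\hat w$ be the average of $h$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_l)\mathbf e_l$ with probability $|w_l|/\|w\|_1$. Since $\mathbb E\hat w=w$, expanding the square gives, for every $x$,
$$\mathbb E\|A(x-\hat w)\|^2\le\|A(x-w)\|^2+\tau^2\|w\|_1^2/h.$$
For $w=0$, take $\hat w=0$.

*Subsampled Hadamard matrices* [22]: There is an absolute constant $C$ such that, if $n$ is a power of two and $Ck\log^4n\le m\le n$, then some $m$ rows of the orthonormal $n\times n$ Hadamard matrix form a matrix with $\sigma_k^2\ge m/(4n)$. This follows from the RIP of a random row set of expected size $m/2$, after adding rows if necessary.
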